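# Sharp Limits on the Linear Relaxation of a $p$-Median Model for Assortment and Trim Loss Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arbib and Marinelli proposed a $p$-median model for choosing $p$ stock sizes, with at most $q$ widths, when each stock is cut into copies of one item. Their enforced linear relaxation had no gap on ten industrial instances. We study the ratio of the optimal trim loss to this bound as $p,q\to\infty$. We assume large demands, a fine grid of stock sizes, and unrotated items that follow a fixed density and have ideal stocks inside the feasible range. For every such density the ratio is asymptotically at most $2$. If $q/\sqrt p\to\infty$, it lies asymptotically between $5/(2\sqrt6)\approx1.0206$ and $3\sqrt\pi/4\approx1.3293$. All three constants are best possible. If $q/\sqrt p\to0$, omitting the enforcing inequalities makes the ratio unbounded. For $q=p$ and a sufficiently fine grid, branching on stock and width variables needs $p^{\Omega(p)}$ nodes.

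*Key words:* Trim Loss Minimization, Assortment Problem, $p$-Median Problem, Integrality Gap.

## 1 Introduction

The trim loss of a cutting plant depends on which stock sizes it keeps. Arbib and Marinelli [1] studied this choice in a glass plant where

(i) stocks can be made throughout a range of sizes, but only $p$ sizes and $q$ widths can be used;

(ii) each stock is cut into equally oriented copies of a single item.

They gave a $p$-median formulation and enforced its relaxation with a family of valid inequalities. The result had no integrality gap on any of their ten instances. In this paper we ask how good that relaxation is on large instances, or equivalently how much further inequalities could add to its bound on trim loss. Without a hypothesis on the items, the gap can be infinite.

**Example 1** Let $p=q=2$. Stocks have height $300$ and any integer width in $[450,610]$. Six items have height $150$ and widths $21,24,35,40,56,75$, and each demand is a multiple of all the possible yields of a stock. Every item width divides exactly two of $504,525,560,600$. Opening these four stocks at level $1/2$ therefore gives a fractional solution with no loss.

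An integer solution with no loss needs one of $450,525,600$ for width $75$, and one of $504,560$ for width $56$. Each of these six pairs fails for one of $21,24,35,40$. □

The example rests on exact divisibility. We show that the picture is quite different when item sizes are spread according to a density.

Below we summarize the results (§1.1) and discuss related work (§1.2). Section 2 defines the problem (§2.1), states the assumption and the theorems (§2.2), and proves the general bounds (§2.3–2.5) and their consequence for branch-and-bound (§2.6). Section 3 constructs the extremal instances.

### 1.1 Basic features of the results

Under Assumption 2.1 below, the gap is governed by $\kappa=\lim q/\sqrt p$, as shown in Table 1.

| Regime | Lower bound | Upper bound | Without the enforcing inequalities |
|---|---|---|---|
| $\kappa=0$ | $1$ (sharp) | $2$ (sharp) | unbounded |
| $0<\kappa<\infty$ | $1+\gamma\min\{1,\kappa\}^4$ | $2$ | not studied |
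| $\kappa=\infty$ | $5/(2\sqrt6)$ (sharp) | $3\sqrt\pi/4$ (sharp) | unchanged |

Table 1. Asymptotic ratio of the optimal trim loss to the enforced linear bound. The constant $\gamma>0$ depends on the density and the stock range.

Thus the enforced relaxation can be asymptotically exact only when $\kappa=0$. In that regime the enforcing inequalities reduce an unbounded gap to at most $2$. When $\kappa=\infty$, a complete description of the integer hull would raise the bound by at least $2.06\%$ for every admissible density, and by less than $33\%$.

These statements concern trim loss; for total area the ratio tends to $1$. They do not conflict with the experiments of [1], where there are only about one or two item sizes per selected stock size.

### 1.2 Related problems

The model of [1] was developed in [2], treated by branch-and-price in [3], and extended to defective glass in [4]. The asymptotic exactness proved in [1, 3] compares restricted integer solutions with optimal ones. It does not address the gap studied here, and we know of no earlier bounds on that gap.

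The closest work is by Ahn, Cooper, Cornuéjols and Frieze [5]. With $m$ points, $p\to\infty$ and $p=o(m/\log m)$, they show that the $p$-median relaxation is within $0.3\%$ of the optimum for uniform Euclidean points, and is half the optimum for independent uniform costs. They also derive lower bounds for branch-and-bound. Del Pia and Ma [6] give conditions for exactness on clustered Euclidean data. With one item per stock, our problem resembles the directional $p$-median problem [7].

Our costs are neither metric nor independent, since an item is served cheaply near each of its multiples. The limit on widths also adds a second level of decisions. The bounds below hold over all admissible densities, not just for one random model.

Several ingredients are borrowed. Stair polygons are used for coverings by triangles and related shapes in [8, 9]. The L-shaped cell and its mean distance occur in the network problem of Wong and Coppersmith [10]. Randomized rounding of median relaxations is standard; see [11]. Section 3 combines the familiar "all subsets" instances for location relaxations (see [12]) with an encoding by primes like that of [1, Theorem 8].

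## 2 Problem formulation and gap analysis

**Problem 2** *Choose at most $p$ stock sizes, with at most $q$ distinct widths, and assign each item size to one of them so as to minimize the trim loss.*

An instance consists of $p$, $q$ and:

- a set $I$ of $m$ item sizes $(w_i,h_i)$ with demands $d_i$;
- a set $J$ of stock sizes $(w_j,h_j)$, where $J_k$ denotes those with the $k$-th width.

Put $A_i=d_iw_ih_i$ and $A=\sum_iA_i$.

### 2.1 Formulation as integer linear programming

Stock $j$ yields $a_{ij}=\lfloor w_j/w_i\rfloor\lfloor h_j/h_i\rfloor$ copies of item $i$. For pairs with $a_{ij}\ge1$, let $c_{ij}=w_jh_j\lceil d_i/a_{ij}\rceil$; other pairs are excluded. The model has 0-1 variables $y_{ij},y_j,z_k$:

$$\min\ \sum_{i,j}c_{ij}y_{ij}\tag{1}$$

$$\sum_jy_{ij}=1,\qquad y_{ij}\le y_j\tag{2}$$

$$\sum_jy_j\le p,\qquad\sum_kz_k\le q\tag{3}$$

$$y_j\le z_k\qquad(j\in J_k)\tag{4}$$

$$\sum_{j\in J_k}y_{ij}\le z_k.\tag{5}$$

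Here (1)–(4) is program (10)–(16) of [1], with demand constraints written as equations. The *enforcing inequalities* (5) are its inequalities (17).

We express an objective value $c$ as the relative trim loss $(c-A)/A$. Let $\mathrm{OPT}$ be the integer optimum, $\mathrm{LP}$ the optimum of the linear relaxation, and $\mathrm{LP}_0$ that of the relaxation without (5).

### 2.2 A density assumption

From now on a size $(w,h)$ is represented by the point $(\log w,\log h)$. The *ideal stocks* of an item $u$ are the points $u+(\log n_1,\log n_2)$ with $n_1,n_2$ positive integers.

Fix a closed axis-parallel rectangle $B$ with nonempty interior, the stock range. A probability density $f$ on $\mathbb R^2$ is *admissible* if its support $D$ is compact and every $u\in D$ has an ideal stock in the interior of $B$.

**Assumption 2.1** *We have a fixed admissible $f$ and a sequence of instances with $p,q\to\infty$ and $q/\sqrt p\to\kappa\in[0,\infty]$. Put $\varepsilon=p^{-1/2}+q^{-1}$. For some $\delta=o(\varepsilon)$:*

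*(a) $J\subset B$ is a product grid of mesh at most $\delta$, meaning that every closed interval of length $\delta$ in a side of $B$ contains a grid coordinate;*

*(b) all items lie in $D$, and the random item $U$ that equals $i$ with probability $A_i/A$ can be coupled with a point $U'$ of density $f$ so that $\Pr(\|U-U'\|_\infty>\delta)\to0$;*

*(c) $m/A=o(\varepsilon)$.*

**Example 3** Draw $m$ items independently from $f$, with $m/p\to\infty$. Let $d_i=\lceil R/(w_ih_i)\rceil$, where $R\varepsilon\to\infty$, so that (c) holds. Choose $\delta=o(\varepsilon)$ with $m\delta^2\to\infty$, and divide the plane into squares of side $\delta$. Only $O(\delta^{-2})$ squares meet $D$. By Cauchy–Schwarz, their empirical and true probabilities differ in total by $O(1/(\delta\sqrt m))$ in expectation. Hence (b) holds outside events of vanishing probability, and on a grid satisfying (a) the results below hold in probability. □

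**Theorem 4** *Under Assumption 2.1, both $\mathrm{OPT}$ and $\mathrm{LP}$ are $\Theta(\varepsilon)$, and the following hold.*

*(i) For some $\gamma>0$ depending only on $B$ and $f$,*
$$1+\gamma\min\{1,\kappa\}^4\le\liminf\frac{\mathrm{OPT}}{\mathrm{LP}}\le\limsup\frac{\mathrm{OPT}}{\mathrm{LP}}\le2.$$

*(ii) If $\kappa=\infty$, then $\mathrm{LP}_0/\mathrm{LP}\to1$ and*
$$\frac5{2\sqrt6}\le\liminf\frac{\mathrm{OPT}}{\mathrm{LP}}\le\limsup\frac{\mathrm{OPT}}{\mathrm{LP}}\le\frac{3\sqrt\pi}4.$$

*(iii) If $\kappa=0$, then $\mathrm{LP}_0/\mathrm{OPT}\to0$.*

**Theorem 5** *For every $B$ and every $\zeta>0$ there are admissible densities $f_1,f_2$ with the following properties along every sequence satisfying Assumption 2.1.*

*(i) For $f_1$, the ratio $\mathrm{OPT}/\mathrm{LP}$ tends to $5/(2\sqrt6)$ if $\kappa=\infty$. Its upper limit is at most $1+\kappa^4/11$ if $\kappa\le1$.*

*(ii) For $f_2$, its lower limit is at least $3\sqrt\pi/4-\zeta$ if $\kappa=\infty$, and at least $2-\zeta$ if $\kappa=0$.*

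So the three constants of Theorem 4, and also the exponent $4$, are best possible in every stock range.

### 2.3 Plans and their local profiles

Let $n_0$ bound the numbers of rows and columns of an item of $D$ in a stock of $B$. Put
$$\Lambda=\{(\log n_1,\log n_2):1\le n_1,n_2\le n_0\},\qquad\Delta=\{v\ge0:v_1+v_2\le1\}.$$
A point $s$ *serves $u$ at level $t$* if $s\in u+\Lambda+t\Delta$.

If $\ell_{ij}$ is the least level at which stock $j$ serves item $i$, then
$$A_ie^{\ell_{ij}}\le c_{ij}<A_ie^{\ell_{ij}}+w_jh_j.$$
By Assumption 2.1(c), replacing $c_{ij}$ by $A_ie^{\ell_{ij}}$ changes the relative loss of every solution by $o(\varepsilon)$. We make this replacement throughout.

A *plan* is a finite family of vertical lines. Line $k$ has a weight $z_k\ge0$ and carries a finite measure $y^k$ of mass $|y^k|$. We write $|y|=\sum_k|y^k|$ and $|z|=\sum_kz_k$. The plan is *integral* if the weights are integers and the measures are sums of unit atoms. Its *supply* is
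$$N(u,t)=\sum_k\min\{z_k,\ y^k(u+\Lambda+t\Delta)\}.$$

Values of the variables $y_j,z_k$ form a plan *on $J$*. Under (2) and (5), at most $\min\{1,N(u,t)\}$ of item $u$ can be assigned at levels up to $t$. Assigning greedily by increasing level attains this for all $t$ at once. The best loss for the plan is therefore
$$L=\mathbb E\int_0^\infty(1-N(U,t))_+\,e^t\,dt.\tag{6}$$
Without (5), the same formula holds with every $z_k$ replaced by $\infty$.

Capping $z_k$ at $1$, and then $y_j$ at $z_k$, does not change $\min\{1,N\}$. Hence $\mathrm{LP}$ is the minimum of $L$ over plans on $J$ with $|y|\le p$ and $|z|\le q$. Likewise $\mathrm{OPT}$ is the minimum over the integral ones.

**Scales.** Fix a large constant $M$ and put $T=M\varepsilon$. Choose $\rho\to0$ so slowly that $T/\rho\to0$ and, if $\kappa=\infty$, also
$$pT/(q\rho)\to0.\tag{7}$$
We take limits along the sequence first and let $M\to\infty$ last. Inequalities are asserted for instances sufficiently late in the sequence. Write
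$$\langle g\rangle=\int f(u)\int_0^Tg(u,t)\,dt\,du.$$

Choose a product subgrid $\Gamma\subset J$ of mesh at most $T/8$, with $O(1/T)$ coordinates in each direction. It has at most $\alpha p$ points and $\alpha q$ widths, where $\alpha=C_0/M$ and $C_0$ depends only on $B$. By compactness, the items of $D$ have ideal stocks in $B$ uniformly far from its boundary. So $\Gamma$ serves all of $D$ at level $T$.

**Lemma 6** *(a) For every plan on $J$ and every random vector $\xi$ with $\|\xi\|_\infty\le\rho$,*
$$L\ge\big\langle\mathbb E(1-N(u+\xi,t))_+\big\rangle-o(\varepsilon).$$
*This also holds with all $z_k=\infty$.*

*(b) Consider a random plan whose measures are supported in $B+[0,\rho]^2$. If $\mathbb E|y|\le(1-\alpha)p$ and $\mathbb E|z|\le(1-\alpha)q$, then*
$$\mathrm{LP}\le\langle(1-\mathbb EN)_+\rangle+o(\varepsilon).$$
*If the plan is integral, and $|y|\le(1-\alpha)p$ and $|z|\le(1-\alpha)q$ with probability $1-o(1)$, then*
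$$\mathrm{OPT}\le\langle\Pr(N=0)\rangle+o(\varepsilon).$$

*Proof.* (a) If $\|U-U'\|_\infty\le\delta$, then $N(U,t)\le N(U'-(\delta,\delta),\,t+4\delta)$. Translation is continuous in $L^1$, so the laws of $U'-(\delta,\delta)$ and $U'+\xi$, with $\xi$ independent of $U'$, differ by $o(1)$ in total variation. Truncating (6) at $T$ gives the claim, with error $4\delta+o(T)$.

(b) Move each coordinate $x$ to the least coordinate of $J$ in $[x+\delta,x+2\delta]$. Discard whatever cannot be moved, and add weights and masses that meet. This gives a plan on $J$, with supply $N'$.

With probability $1-o(1)$, we have $\|U-U'\|_\infty\le\delta$ and the set $U'+\Lambda$ is farther than $2\rho$ from the boundary of $B$ in the maximum norm. Then nothing serving $U'$ at level $T$ is discarded, and
$$N'(U,t+6\delta)\ge N(U',t)\qquad(t\le T).$$
Now add $\Gamma$ with unit weights. The integrand in (6) then vanishes beyond $T$, and $e^T=1+o(1)$.

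For the first bound, average the resulting plans on $J$ and use the concavity of the supply in $(y,z)$. For the second, take the expectation of (6) and condition on the event that the allowances hold. □

Let $R_u=u+[T-\rho,0]^2$. Since $\Lambda$ is fixed and $\rho\to0$, the squares $R_u+\lambda$, $\lambda\in\Lambda$, are disjoint. Moreover, those meeting a given vertical line all have the same $\lambda_1$. Translating them back to $R_u$ therefore puts the mass
$$Y_k(u)=y^k(R_u+\Lambda)$$
on a single vertical line. Define $\nu_u=\rho^{-2}\sum_kY_k(u)$ and
$$F_u(t)=\rho^{-2}\sum_k\int_0^t\min\{\rho z_k,\ xY_k(u)\}\,dx,$$
$$G_u(t)=\rho^{-1}\sum_{k:\,z_k>0}z_k\int_0^t\Big(1-e^{-xY_k(u)/(\rho z_k)}\Big)\,dx.$$
Both functions are convex, nondecreasing and zero at $0$. Also $F_u(t)\le\nu_ut^2/2$, with equality when all $z_k=\infty$. The next lemma shows that $F$ describes the relaxation and $G$ describes a rounding of it.

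**Lemma 7** *(a) Every plan on $J$ has $L\ge\langle(1-F)_+\rangle-o(\varepsilon)$. This also holds with all $z_k=\infty$.*

*(b) If a plan supported in $B$ has $|y|\le\theta p$ and $|z|\le\theta q$ for a constant $\theta\ge1$, then*
$$\mathrm{LP}\le\frac\theta{1-\alpha}\langle(1-F)_+\rangle+o(\varepsilon).$$

*(c) If in addition $z_k\ge\alpha(q/p)|y^k|$ for all $k$, then*
$$\mathrm{OPT}\le\frac\theta{1-2\alpha}\langle e^{-G}\rangle+o(\varepsilon).$$

*Proof.* (a) Let $R'_u=u+[T-\rho,-T]^2$. For $v\in R'_u$ and $t\le T$ we have $v+t\Delta\subset R_u$. Translate the mass of line $k$ back to $R_u$, and consider the points $v$ at horizontal distance $t-x$ to its left, where $0\le x\le t$. Integrating the $k$-th term of $N(v,t)$ over $v_2$ gives at most $\min\{\rho z_k,xY_k(u)\}$. Hence
$$\int_{R'_u}N(v,t)\,dv\le\rho^2F_u(t).$$
The area of $R'_u$ is $(1-o(1))\rho^2$. Apply Lemma 6(a) with $u+\xi$ uniform on $R'_u$, and then Jensen's inequality.

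(b) Multiply all weights and masses by $\beta=(1-\alpha)/\theta$. Shift each line to the right by a uniform amount in $[0,\rho]$, and convolve its measure with the uniform distribution on an upward segment of length $\rho$. For $s\in R_u$, the square $s+[0,\rho]^2$ contains $u+T\Delta$. Consequently
$$\mathbb EN(u,t)\ge\frac\beta\rho\sum_k\int_0^t\min\{z_k,xY_k(u)/\rho\}\,dx=\beta F_u(t)\ge F_u(\beta t).$$
Apply Lemma 6(b) and change variables in $t$.

(c) Let $\beta=(1-2\alpha)/\theta$. Make a Poisson number of copies of line $k$, with mean $\beta z_k$. Give each copy weight $1$ and a Poisson process of points with intensity $y^k/z_k$. Shift each copy to the right, and each point upward, by a uniform amount in $[0,\rho]$. All these choices are independent.

The number of lines is Poisson with mean at most $(1-2\alpha)q$. The number of points has mean at most $(1-2\alpha)p$ and variance
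$$\beta\sum_k\big(|y^k|+|y^k|^2/z_k\big)\le p\Big(1+\frac p{\alpha q}\Big)=o(p^2).$$
By Chebyshev's inequality, the allowances of Lemma 6(b) hold with probability $1-o(1)$.

Consider a copy of line $k$ that, once translated back, lies at distance $t-x$ to the right of $u$. It serves $u$ at level $t$ with probability at least $1-e^{-xY_k(u)/(\rho z_k)}$. Thus $N(u,t)$ is Poisson with mean at least $\beta G_u(t)\ge G_u(\beta t)$, and Lemma 6(b) applies. □

### 2.4 Upper bounds and the role of the enforcing inequalities

*Proof of Theorem 4: orders of magnitude.* Taking $M=C_0$, the grid $\Gamma$ shows that $\mathrm{OPT}=O(\varepsilon)$. Conversely, a plan satisfying (3) has
$$\int_DN(u,t)\,du\le|\Lambda|\min\{pt^2/2,\ qt\operatorname{diam}D\}.$$
For $t=b\varepsilon$ with $b\le1$, the right side is $O(b)$. By absolute continuity, a small constant $b$ makes the $f$-measure of $\{u:N(u,b\varepsilon)>1/2\}$ at most $1/2$. Lemma 6(a) with $\xi=0$ gives $\mathrm{LP}\ge b\varepsilon/4-o(\varepsilon)$.

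*The upper bound in (i).* We use twice the inequality
$$\int_0^ve^{-2x}\,dx\le\int_0^v(1-x)_+\,dx\qquad(v\ge0).\tag{8}$$
For $v\le1$ it is equivalent to $(1-v)^2\le e^{-2v}$. For $v>1$ the right side is $1/2$ and the left side is smaller.

First, for $\eta\ge0$, (8) gives
$$\int_0^t(1-e^{-\eta x})\,dx\ge2\int_0^{t/2}\min\{1,\eta x\}\,dx.$$
Summing over the lines with $\eta=Y_k(u)/(\rho z_k)$, we get $G_u(t)\ge2F_u(t/2)$.

Second, (8) remains true on $[0,\infty)$ with any nonnegative nonincreasing weight, since such a weight is a mixture of indicators of intervals $[0,v]$. Unless $F_u\equiv0$, the function $F_u$ is strictly increasing and convex. So $(F_u^{-1})'$, cut off at $F_u(T/2)$, is such a weight. Therefore
$$\int_0^Te^{-G_u(t)}\,dt\le2\int_0^{T/2}e^{-2F_u(t)}\,dt\le2\int_0^{T/2}(1-F_u(t))_+\,dt,\tag{9}$$
and this is also clear when $F_u\equiv0$.

Take an optimal plan for $\mathrm{LP}$ and increase each $z_k$ by $\alpha(q/p)|y^k|$. This does not increase $L$. Lemma 7(a), Lemma 7(c) with $\theta=1+\alpha$, and (9) give
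$$\mathrm{OPT}\le2\,\frac{1+\alpha}{1-2\alpha}\,\mathrm{LP}+o(\varepsilon).$$
Let $M\to\infty$.

*The upper bound in (ii).* Take $y$ optimal for $\mathrm{LP}_0$ and set
$$z_k=(q/p)|y^k|.\tag{10}$$
By (7), $xY_k(u)/(\rho z_k)\to0$ uniformly for $x\le T$. On $[0,T]$ we thus have $F_u(t)=\nu_ut^2/2$ and $G_u\ge(1-o(1))F_u$.

Lemma 7(a) with infinite weights gives $\langle(1-F)_+\rangle\le\mathrm{LP}_0+o(\varepsilon)$. Lemma 7(b) then gives $\mathrm{LP}\le\mathrm{LP}_0/(1-\alpha)+o(\varepsilon)$. Since $\mathrm{LP}_0\le\mathrm{LP}$, it follows that $\mathrm{LP}_0/\mathrm{LP}\to1$.

The function $(1-x)_+e^x$ is nonincreasing for $x\ge0$. So, for $\nu>0$,
$$\frac{\int_0^Te^{-\nu t^2/2}\,dt}{\int_0^T(1-\nu t^2/2)_+\,dt}\le\frac{\int_0^\infty e^{-t^2}\,dt}{\int_0^1(1-t^2)\,dt}=\frac{3\sqrt\pi}4.$$
For $\nu=0$ the left side is $1$. Lemma 7(c) finishes the argument.

*Part (iii).* Here $\varepsilon\sim1/q$. Choose integers $g$ with $g/q\to\infty$, $g\le p/q$ and $g\delta\to0$. Take a $g\times g$ subgrid of $J$ of mesh $O(1/g)$, and set $y_j=z_k=q/g$ on it. This satisfies (3) and (4).

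At level $t=C(qg)^{-1/2}$, every item is served by $\Omega(t^2g^2)$ points of the subgrid. Their total mass is at least $1$ for a large constant $C$. Hence $\mathrm{LP}_0=o(\varepsilon)$. □

### 2.5 Lower bounds

In a fractional solution, the unserved share $(1-F_u(t))_+$ reaches zero with a corner. The next lemma prevents an integer solution from doing so.

**Lemma 8** *For any multiset $P$ of $n$ points in the plane, $\operatorname{area}(P-t\Delta)+nt^2$ is a convex function of $t\ge0$.*

*Proof.* Write $\bar a=a_1+a_2$ and $Q(a)=\{v:v\le a\}$, and let $\wedge$ denote the coordinatewise minimum. By continuity we may assume that the numbers $\bar a$, $a\in P$, are distinct. The cells
$$C_a=Q(a)\setminus\bigcup_{b\in P:\ \bar b<\bar a}Q(a\wedge b)$$
partition $\bigcup_aQ(a)$. A point $v\in C_a$ belongs to $P-t\Delta$ exactly when $\bar a-\bar v\le t$.

Let $e_1,\dots,e_r$, with $r=r(a)$, be the maximal points among these $a\wedge b$, ordered by abscissa. Then
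$$\mathbf 1_{C_a}=\mathbf 1_{Q(a)}-\sum_{i=1}^r\mathbf 1_{Q(e_i)}+\sum_{i=1}^{r-1}\mathbf 1_{Q(e_i\wedge e_{i+1})}.$$
The part of $Q(e)$ where $\bar a-\bar v\le t$ has area $\frac12(t-\bar a+\bar e)_+^2$. So the covered area of $C_a$ becomes convex in $t$ after adding $(r(a)-1)t^2/2$.

At most two of the $e_i$ share a coordinate with $a$. Any other $e_i$ is a point $b\in P$, and by maximality $b+(\eta,\eta)\in C_a$ for all small $\eta>0$. The cells are disjoint, so each $b$ arises in this way at most once. Hence $\sum_ar(a)\le3n$, that is, $\sum_a(r(a)-1)\le2n$. □

*Proof of Theorem 4: lower bounds.* Let $S$ be the union of an optimal assortment and $\Gamma$. Give unit weight to its points and lines. This plan has $L\le\mathrm{OPT}$, $|y|\le(1+\alpha)p$ and $|z|\le(1+\alpha)q$.

For $u\in D$, let $P_u$ be the multiset of points $s-\lambda$ lying in $R_u$, with $s\in S$ and $\lambda\in\Lambda$. It has $\rho^2\nu_u$ elements. Put
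$$V_u(t)=1-\rho^{-2}\operatorname{area}(P_u-t\Delta)\qquad(0\le t\le T).$$
The set $P_u-t\Delta$ lies in a square of side $\rho$. At horizontal distance $t-x$ from the translate of line $k$, the triangles of that line cover a length of at most $\min\{\rho,xY_k(u)\}$. Together with Lemma 8, this shows that
$$V_u\ge(1-F_u)_+,\qquad V_u(t)-\nu_ut^2\ \text{ is concave}.\tag{11}$$
A point of $R'_u$ is served at level $t\le T$ only if it lies in $P_u-t\Delta$. By Lemma 6(a),
$$\mathrm{OPT}\ge\langle V\rangle-o(\varepsilon).\tag{12}$$

Some square $R_u+\lambda$ lies in $B$. It meets at least $7\rho/T$ lines of $\Gamma$, each in at least $7\rho/T$ points. Thus
$$F_u(T/2)\ge\frac7T\int_0^{T/2}\min\{1,7x/T\}\,dx=3.$$
So there is $\tau_u\le T/2$ with $F_u(\tau_u)=1$, and it satisfies $\nu_u\tau_u^2\ge2$. We drop the subscript $u$ in pointwise estimates.

*The lower bound in (ii).* Put $t_2=\sqrt{3/\nu}\le T$ and $t_1=2t_2/3$. By (11), $V(t)\ge1-\nu t^2/2$. In particular $V(t_1)\ge1/3=\nu(t_2-t_1)^2$.

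The function $V(t)-\nu(t_2-t)^2$ is concave and is nonnegative at $t_1$ and $t_2$, hence also between them. Therefore
$$\int_0^TV\,dt\ge\int_0^{t_1}\Big(1-\frac{\nu t^2}2\Big)dt+\int_{t_1}^{t_2}\nu(t_2-t)^2\,dt=\frac59\sqrt{\frac3\nu}.$$
Since $\int_0^T(1-\nu t^2/2)_+\,dt=\frac23\sqrt{2/\nu}$, we obtain
$$\langle V\rangle\ge\frac5{2\sqrt6}\,\big\langle(1-\nu t^2/2)_+\big\rangle.$$
Reweight the lines as in (10), which makes $F=\nu t^2/2$. By (12) and Lemma 7(b),
$$\mathrm{OPT}\ge\frac5{2\sqrt6}\cdot\frac{1-\alpha}{1+\alpha}\,\mathrm{LP}-o(\varepsilon).$$
Let $M\to\infty$.

*The lower bound in (i).* We may assume $\kappa>0$, and we keep the unit weights. Let $\eta=1/(8\nu\tau)\le\tau/16$. Convexity of $F$ gives $V(t)\ge1-t/\tau$ on $[0,\tau]$, so $V(\tau-\eta)\ge\eta/\tau$.

Apply the concavity in (11) on $[\tau-\eta,\tau+\eta]$, using $V(\tau+\eta)\ge0$. For $\tau\le t\le\tau+\eta$ it gives
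$$V(t)\ge(\tau+\eta-t)\Big(\frac1{2\tau}-\nu(t-\tau+\eta)\Big)\ge\frac{\tau+\eta-t}{4\tau}.$$
On this last interval $(1-F)_+$ vanishes. Hence
$$\int_0^TV\,dt\ge\int_0^T(1-F)_+\,dt+\frac1{512\,\nu^2\tau^3}.\tag{13}$$

Since $\int_0^TV_u\ge\tau_u/2$, (12) gives $\int f(u)\tau_u\,du=O(\varepsilon)$. Also $\int\nu_u\,du\le|\Lambda||S|\le2|\Lambda|p$. By Markov's inequality and absolute continuity, there is a constant $C$, independent of $M$, such that $\tau_u\le C\varepsilon$ and $\nu_u\le Cp$ on a set of $f$-measure at least $1/2$. Now (12), (13) and Lemma 7(b) give
$$\mathrm{OPT}\ge\frac{1-\alpha}{1+\alpha}\,\mathrm{LP}+\frac{\varepsilon}{1024\,C^5(p\varepsilon^2)^2}-o(\varepsilon).$$
Finally, $\mathrm{LP}=O(\varepsilon)$ and $(p\varepsilon^2)^{-2}\to(1+1/\kappa)^{-4}\ge\min\{1,\kappa\}^4/16$. Let $M\to\infty$. □

### 2.6 A note on complexity

Consider a branch-and-bound method that solves the relaxation of (1)–(5) at each node and branches on a fractional $y_j$ or $z_k$. It closes a node only if the node is infeasible, has no such fractional variable, or has a bound of at least the incumbent value.

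**Corollary 9** *Suppose Assumption 2.1 holds, $q=p$, and $J$ has mesh at most $p^{-2}$. Then, sufficiently late in the sequence, every such method generates at least $p^{p/200}$ nodes.*

*Proof.* Let $r=\lfloor p/50\rfloor$. Consider a node with at most $r$ variables fixed to $1$ and at most $p^{5/4}$ fixed to $0$. Delete from $J$ every width involved in a zero fixing. The remaining grid $J'$ has mesh $O(p^{-3/4})=o(\varepsilon)$.

Take an optimal plan for the root. Apply Lemma 7(a) to it, and then Lemma 7(b) with the grid $J'$, both allowances equal to $p-r$, and $\theta=50/49$. We keep $T$ and $\rho$, and replace $\alpha$ by $2\alpha$. This gives a plan on $J'$ with loss at most
$$\frac{50}{49(1-2\alpha)}\,\mathrm{LP}+o(\varepsilon).$$
The error is uniform over nodes, since it depends on $J'$ only through its mesh.

Raise to $1$ the variables fixed to $1$, together with the corresponding width variables. This respects (3). It also respects the zero fixings, because branching on fractional variables never imposes both $y_j=1$ and $z_k=0$ with $j\in J_k$.

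As $50/49<5/(2\sqrt6)$, Theorem 4(ii) shows that for large $M$ the bound at the node is below $\mathrm{OPT}$. The node must therefore be split. So every sequence of $r$ ones and $\lfloor p^{5/4}\rfloor$ zeros labels a node. Their number is
$$\binom{\lfloor p^{5/4}\rfloor+r}{r}\ge(50p^{1/4})^r\ge p^{p/200}$$
for large $p$. □

When $|J|$ is polynomial in $p$, there are only $p^{O(p)}$ assortments. Thus branch-and-bound improves on complete enumeration by at most a constant factor in the exponent.

## 3 Extremal instances

*Proof of Theorem 5(i).* Choose $n_0$ to work for all items in $B$. Let $Q$ be a closed square in the interior of $B$, whose side $\sigma$ is smaller than every difference between distinct numbers $\log n$, $n\le n_0$. Let $f_1$ be uniform on $Q$.

At levels up to $T$, a stock serves points of $Q$ through at most one $\lambda$, and a line does so through at most one $\lambda_1$. Integrating as in Lemma 7(a), every plan satisfying (3) has
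$$\int_QN(u,t)\,du\le\int_0^t\min\{\sigma q,xp\}\,dx.$$
Put $a=\sigma q/p$ and $b=\sigma/q$. By Lemma 6(a) and Jensen's inequality,
$$\mathrm{LP}\ge\int_0^T\Big(1-\frac1b\int_0^t\min\{1,x/a\}\,dx\Big)_+dt-o(\varepsilon).\tag{14}$$

Suppose $\kappa=\infty$. For large $M$, the integral in (14) is $\frac23\sigma\sqrt{2/p}$. The L-shaped region
$$\big([-2\eta,0]\times[-\eta,0]\big)\cup\big([-\eta,0]\times[-2\eta,0]\big)$$
tiles the plane under the lattice generated by $(\eta,\eta)$ and $(3\eta,0)$. Choose $3\eta^2=\sigma^2/((1-2\alpha)p)$, and put a stock at each lattice point whose tile meets $Q$.

This uses $(1-2\alpha+o(1))p$ stocks and $O(\sqrt p)=o(q)$ widths. The three squares of a tile are served at mean levels at most $\eta$, $2\eta$ and $2\eta$. So Lemma 6(b) gives $\mathrm{OPT}\le5\eta/3+o(\varepsilon)$. Letting $M\to\infty$, the upper limit of $\mathrm{OPT}/\mathrm{LP}$ is at most $5/(2\sqrt6)$. Theorem 4(ii) gives equality.

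Suppose $\kappa\le1$. Eventually $a\le2b$, and for large $M$ the integral in (14) equals
$$\frac{a+b}2-\frac{a^2}{24b}.$$
Divide $Q$ into $\lfloor(1-2\alpha)q\rfloor$ equal columns and $\lfloor p/q\rfloor$ equal rows, and put a stock at the upper right corner of each cell. Lemma 6(b) gives $\mathrm{OPT}\le\frac12\big(a+b/(1-2\alpha)\big)+o(\varepsilon)$. Since $a/b\to\kappa^2$, the upper limit of the ratio is at most $(1-\kappa^4/12)^{-1}\le1+\kappa^4/11$. □

To make the gap large, we give each item many ideal stocks, in so many combinations that no assortment can coordinate them.

*Proof of Theorem 5(ii).* Choose the unit of width so that all widths in $B$ are below $1$. Fix positive integers $r$ and $n$. Take distinct primes $\pi_1,\dots,\pi_n$, large enough that each is the denominator of a fraction $g_i$ in the interior of the width range. Choose a height $H$ in the interior of the height range and above half its maximum.

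Let $Q$ be a closed square of small side $\sigma$ centred at $(0,\log H)$. For $\mathbf i\in\{1,\dots,n\}^r$ put $\pi_{\mathbf i}=\pi_{i_1}\cdots\pi_{i_r}$. Let $f_2$ be the density of
$$u=v-(\log\pi_{\mathbf i},0),$$
where $v\in Q$ and $\mathbf i$ are independent and uniform.

Let $\mathcal G$ be the finite set of integer multiples of the numbers $1/\pi_{\mathbf i}$ that lie in the closed width range. Write $Q_g=Q+(\log g,0)$. For small enough $\sigma$:

- the squares $Q_g$, $g\in\mathcal G$, have disjoint horizontal projections;
- the squares $Q_{g_i}$ lie in the interior of $B$, so $f_2$ is admissible;
- a stock in $B$ serves the item $(v,\mathbf i)$ at a level $t\le T$ only if it lies in $v+(\log g,0)+t\Delta$ for some $g\in\mathcal G$ with $g\pi_{\mathbf i}$ an integer.

Each $g\in\mathcal G$ lies in $(0,1)$, so some $\pi_i$ divides its reduced denominator. Choose one such $i$ as the *label* of $g$. If $g\pi_{\mathbf i}$ is an integer, then the label of $g$ occurs in $\mathbf i$.

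We treat the two regimes together by setting
$$(\omega,\beta)=\Big(2,\frac p{2n\sigma^2}\Big)\ \text{ if }\kappa=\infty,\qquad(\omega,\beta)=\Big(1,\frac q{n\sigma}\Big)\ \text{ if }\kappa=0.$$
In both cases $\beta^{-1/\omega}=\Theta(\varepsilon)$.

*Integer solutions.* Fix a feasible assortment. Let $X(v,t)$ be the number of distinct labels of those $g$ for which it meets $v+(\log g,0)+t\Delta$. For $t\le T$, each stock and each width is relevant to at most one $g$. So the mean of $X(v,t)/n$ over $v\in Q$ is at most
$$\min\Big\{\frac{pt^2}{2n\sigma^2},\ \frac{qt}{n\sigma}\Big\}\le\beta t^\omega.$$
The item $(v,\mathbf i)$ is unserved at level $t$ whenever $\mathbf i$ avoids these labels. Given $v$, this has probability $(1-X(v,t)/n)^r$. For large $M$, Jensen's inequality and Lemma 6(a) give
$$\mathrm{OPT}\ge\beta^{-1/\omega}\int_0^1(1-t^\omega)^r\,dt-o(\varepsilon).\tag{15}$$

*A fractional solution.* In each of the $n$ squares $Q_{g_i}$, place $\lfloor q/n\rfloor$ equally spaced vertical segments of weight $1$, and spread a mass $p/n$ uniformly over them.

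Let $r(\mathbf i)$ be the number of distinct entries of $\mathbf i$, and suppose $v$ is farther than $\rho$ from the boundary of $Q$. Then at least $(1-o(1))\,r(\mathbf i)q\rho/(n\sigma)$ lines have $Y_k(u)\ge(1-o(1))\,p\rho/(q\sigma)$. Uniformly for $t\le T$, it follows that
$$F_u(t)\ge(1-o(1))\frac{r(\mathbf i)q}{n\sigma}\int_0^t\min\Big\{1,\frac{xp}{q\sigma}\Big\}\,dx=r(\mathbf i)\beta t^\omega-o(1).$$
The other values of $v$ have probability $o(1)$. By Lemma 7(b),
$$\mathrm{LP}\le\frac{\beta^{-1/\omega}}{1-\alpha}\cdot\frac\omega{\omega+1}\,\mathbb E\big[r(\mathbf i)^{-1/\omega}\big]+o(\varepsilon).\tag{16}$$

Divide (15) by (16) and let $M\to\infty$:
$$\liminf\frac{\mathrm{OPT}}{\mathrm{LP}}\ge\frac{\omega+1}\omega\cdot\frac{\int_0^1(1-t^\omega)^r\,dt}{\mathbb E[r(\mathbf i)^{-1/\omega}]}.$$
As $n\to\infty$, the expectation tends to $r^{-1/\omega}$. Letting $r\to\infty$ afterwards, the bound tends to
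$$\frac{\omega+1}\omega\int_0^\infty e^{-t^\omega}\,dt.$$
This equals $2$ for $\omega=1$ and $3\sqrt\pi/4$ for $\omega=2$. So a single large $r$, followed by a large $n$, gives both claims. □

The theorems leave open the best upper constant for $0<\kappa<\infty$, and the gap for random instances in which $m/p$ stays bounded.
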